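# Learning All That Optimal Commitments Reveal about a Stackelberg Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who commits optimally against every follower gives away information about her payoffs. Chen, Deng, Gan and Li showed that polynomially many equilibrium queries recover the set of inducible equilibria, together with her preferences outside a hard set of follower actions. We determine exactly how much is given away, and we learn all of it. In every $m\times n$ game with $L$-bit payoffs, $O(mnL)$ queries and polynomial time suffice to compute a matrix that has the same strong Stackelberg equilibria as the leader's against *every* follower type. The number of queries is optimal, and $L$ need not be known. Apart from one explicit family of two-row games, two matrices behave identically if and only if they have the same inducible profiles and rank them in the same way. Finally, if the payoffs are distinct, $L$ is known, and the oracle displays an equilibrium of its own choice, then $O((n+m\log n)L)$ queries suffice. This is optimal up to logarithmic factors.

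## 1 Introduction

A platform that tailors its policy to each user acts as a Stackelberg leader facing many followers. Someone who can create users can therefore experiment on it, by designing a follower's payoffs and seeing which commitments are optimal against them.

Chen et al. [2025] modeled these experiments by an oracle that says whether a given strategy profile is an equilibrium against a given follower type. Their main theorem learns which profiles are equilibria against *some* type. It also learns the leader's preferences outside a hard set $\Lambda$ of follower actions. It does not predict what the leader does against a *given* type, and $\Lambda$ can contain every action. This leaves the following question.

> *Exactly which features of the leader's payoffs do her optimal commitments determine, and how many queries does it take to learn them all?*

### 1.1 Main Result

We answer both parts for all bimatrix games, including degenerate ones. Our main result (Theorem 5.4) uses the oracle of Chen et al. and strengthens their main theorem in three ways.

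- **Everything learnable is learned.** The output has the same equilibria as the true matrix against every follower type. It answers every possible query correctly, so further queries cannot add information.
- **The query complexity is optimal.** We use $O(mnL)$ queries, in place of an unspecified polynomial. Even the earlier, weaker goal needs $\Omega(mnL)$ queries when $m,n\ge2$ (Proposition 5.5).
- **No bound on the bit size is needed.** The earlier algorithm takes such a bound as input.

We also characterize the real matrices that the oracle cannot tell apart (Theorem 5.3). The hard set of Chen et al. has two parts, $\Lambda'$ and $\Lambda''$. When the leader has at least three actions, the part $\Lambda''$ turns out to be no obstacle. When she has two, there is one exceptional family, in which a single further parameter is hidden.

Chen et al. also ask about oracles that select an equilibrium by a tie-breaking rule. For matrices with distinct entries, we handle every such rule with a number of queries nearly linear in $m+n$ (Theorem 8.1).

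### 1.2 Technique Overview

We first learn each column of the leader's matrix up to a positive affine map. The main difficulty is then to compare payoff levels in two different columns.

- When the corresponding upper level sets are disjoint, we separate them by a hyperplane that touches both. Such a common tangent exists once the leader has three actions. It compares the two levels without help from any third follower action, which is what makes $\Lambda''$ accessible.
- When the upper level sets intersect, the intersection must be assigned to other follower actions that pay the leader less. We compare levels just below the top of a column, so that one such assignment per column is enough.
- Every number we search for depends on at most four payoffs and costs $O(L)$ queries. It is then confirmed by exhibiting two equilibria of one game. These confirmations remove the need to know $L$, and they also prove the characterization for real matrices.

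### 1.3 Related Work

**Learning from Optimal Commitments.** The closest work is Chen et al. [2025], with its earlier version [Chen et al., 2023]. We take from it the model, the basic queries of Section 4, and the plan of learning directions before scales and offsets. We also reuse its notion of a cover, its construction of covers from sign information, and its search for the crossing level of two actions. The common tangent comparison, the characterization and the query bounds are new.

**Imitative Deception.** Gan et al. [2019] and Nguyen and Xu [2019] study followers who misreport within a restricted set of types. Birmpas et al. [2021] characterize what unrestricted misreports can induce when the leader's matrix is known. Our way of adding an action to a type (Lemma 6.2) comes from their construction and from Appendix D.3 of Chen et al. [2025].

**Revealed Preference and Inverse Game Theory.** Balcan et al. [2014] learn a linear utility by bisection on ratios of coefficients, an idea we use within each column. Letchford et al. [2009], Bacchiocchi et al. [2025] and Bergerault et al. [2026] study the opposite direction, in which the leader learns about the follower. Alanqary et al. [2026] characterize indistinguishable games under a different kind of feedback, namely responses to recommendations.

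## 2 Preliminaries

### 2.1 Equilibria and Inducibility

The leader has a matrix $u\in\mathbb R^{m\times n}$, and a *follower type* is a matrix $F$ of the same size. A *profile* is a pair $(x,j)\in\Delta_m\times[n]$, with payoff $u(x,j)=\sum_i x_iu(i,j)$. We identify rows with vertices of the simplex $\Delta_m$.

A profile $(x,j)$ is *feasible* under $F$ if $j\in\mathrm{BR}_F(x):=\operatorname{argmax}_kF(x,k)$. The *region* of $j$ is the set of such $x$. The feasible profiles that maximize $u$ are the *strong Stackelberg equilibria* (SSEs), and they form a nonempty set $\mathrm{SSE}(u,F)$. The profiles in $\mathrm{SSE}(u):=\bigcup_F\mathrm{SSE}(u,F)$ are *inducible*. Write $M_S=\max_x\min_{j\in S}u(x,j)$ and $M=M_{[n]}$.

**Theorem 2.1** (Birmpas et al. [2021]). *A profile $s$ is inducible if and only if $u(s)\ge M$. Given rational $u$ and an inducible rational $s$, a type inducing $s$ can be computed in polynomial time.*

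We often define a type on a subset of the actions only, and the other actions are then made strictly dominated. Affine functions on $\Delta_m$ are linear, so they may serve as columns.

### 2.2 Columns

Let $h_j=\max_iu(i,j)$, and let $I_j$ be the set of rows that attain it. The hard set of Chen et al. is $\Lambda=\Lambda'\cup\Lambda''$, where
$$\Lambda'=\{j:h_j=M\},\qquad \Lambda''=\{j\notin\Lambda':M_{\{j,k\}}=M\text{ for some }k\}.$$

Let $\bar u$ be $u$ with every column in $\Lambda'$ replaced by the constant $M$. Put $b_j=\min_i\bar u(i,j)$ and $w_j=h_j-b_j$. The *depth vector* $d_j\in[0,1]^m$ is defined by
$$\bar u(x,j)=h_j-w_j\,(d_j\cdot x),$$
with $d_j=0$ if $w_j=0$. If $w_j>0$, then $j\notin\Lambda'$, and $d_j$ has a coordinate equal to $0$ and a coordinate equal to $1$.

## 3 Main Problem: Predicting Every Commitment

The oracle $\mathcal A_{\mathrm{SSE}}$ takes a type $F$ and a profile $s$, and reports whether $s\in\mathrm{SSE}(u,F)$. In algorithmic statements, the entries of $u$ are fractions whose numerators and denominators have absolute value at most $2^L$, for an integer $L\ge1$.

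**Definition 1.** Matrices $u,u'$ are *equivalent in* a set $\mathcal S$ of pure or mixed profiles if $u(s)>u(s')\iff u'(s)>u'(s')$ for all $s,s'\in\mathcal S$. They *agree* if $\mathrm{SSE}(u)=\mathrm{SSE}(u')$ and they are equivalent in this set. They are *behaviorally equivalent* if $\mathrm{SSE}(u,F)=\mathrm{SSE}(u',F)$ for every real type $F$.

**Observation 3.1.** *Matrices that agree are behaviorally equivalent.*

Indeed, $\mathrm{SSE}(u,F)$ is the set of maximizers of $u$ among the feasible profiles in $\mathrm{SSE}(u)$.

The *non-dominance graph* on a set of actions joins $j$ and $k$ when $\min_iu(i,j)<h_k$ and $\min_iu(i,k)<h_j$. Given a bound on $L$, Theorem 5.4 of Chen et al. [2025] learns in polynomial time a matrix $\tilde u$ with $\mathrm{SSE}(\tilde u)=\mathrm{SSE}(u)$. This matrix is equivalent to $u$ in $\Delta_m\times([n]\setminus\Lambda)$, and in $\Delta_m\times\Delta(C)$ for each component $C$ of the graph on $[n]\setminus\Lambda$. Their theorem also computes a type that induces any given inducible profile.

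**Example 3.2.** For $\alpha>0$, let $u_\alpha$ have columns $(2,-2,-1)$ and $\alpha(-2,2,-1)$. Then $M=0$, $\Lambda=\{1,2\}$, and the inducible set does not depend on $\alpha$. The guarantees above therefore allow any $u_\alpha$ as the learned matrix for any other. Yet against $F=0$, the leader plays row 1 if $\alpha<1$ and row 2 if $\alpha>1$.

## 4 Warm-up: Comparisons and Confirmations

Two profiles *tie* under $F$ if both are SSEs. A tie is detected by two queries, and it always implies that the two payoffs are equal.

**Definition 2** (Duel). Let $j\ne k$. A type is a *duel* between $s=(x,j)$ and $s'=(x',k)$ if:

1. both profiles are feasible;
2. $s$ maximizes $u$ among the feasible profiles with response $j$;
3. in case $u(s)\ge u(s')$, no feasible profile with a response other than $j$ pays more than $u(s')$.

If $u(s)>u(s')$, then $s$ is an SSE and every SSE has response $j$. If $u(s)=u(s')$, the profiles tie. If $u(s)<u(s')$, no SSE has response $j$. So two queries settle the comparison.

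**Observation 4.1.** *Each $I_j$ can be found with $m$ queries. For $j\ne k$, two queries compare $u(i,j)$ with $h_k$. The numbers $h_j$ can be sorted, with equalities identified, using $O(nL)$ queries.*

The first two claims are Observations 4.1 and 4.2 of Chen et al. For the first, make $j$ dominant. For the second, use the duel $F(x,j)=x_i-1$, $F(x,k)=0$. For the third, use binary insertion into the list of distinct values, whose length is $2^{O(L)}$. None of this requires knowing $L$.

From now on, we label the actions so that $h_1\ge\dots\ge h_n$, ordering equal values by their original labels.

**Measuring a number.** Put $N=2^{4L+2}$. Each number $\xi$ that we search for is a quotient of two signed sums of at most four terms, all taken from the same four entries of $u$. Clearing denominators shows that $\xi$ has numerator and denominator at most $N$. Suppose that each trial value $\tau$ yields a correct statement "$\xi\le\tau$" or "$\xi\ge\tau$". Then $O(L)$ bisection steps locate $\xi$ within $1/(4N^2)$, and continued fractions recover it exactly in polynomial time [Schrijver, 1986, Chapter 6].

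We say that we *measure* $\xi$ if, in addition, a proposed value can be *confirmed*. This means that, from the proposal and the data already learned, we can build at most two types, each with two designated profiles, such that:

- ties between the designated profiles imply that the proposal is correct;
- for every real $u$, these ties occur if the proposal is correct and the auxiliary parameters of the construction are small enough.

We describe all searches as if $L$ were known. Appendix A.4 uses the confirmations to drop this assumption.

**Observation 4.2.** *Let $j\ne k$, let $d_j\ne0$ be known, and let $r\in I_k$ satisfy $b_j\le h_k\le u(r,j)$. Then $(h_j-h_k)/w_j$ can be measured with $O(L)$ queries.*

The number lies in $[d_j(r),1]$. For $\tau$ in this interval, take $F(x,j)=d_j\cdot x-\tau$ and $F(x,k)=0$. This is a duel between any $(x,j)$ with $d_j\cdot x=\tau$ and $(r,k)$.

## 5 Main Theorem and Approach Overview

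### 5.1 The Signature

For $k\ge2$, the *parent* $p=p(k)$ is the first $j<k$ that minimizes $b_j$. We call $k$ *linked* if $h_k>b_p$, *touching* if $h_k=b_p$, and *separated* if $h_k<b_p$. If $k$ is linked, then $w_p>0$, and we set
$$\theta_k=\frac{h_p-h_k}{w_p}\in[0,1),\qquad\rho_k=\frac{w_k}{w_p}.$$
A *block* consists of an action that is not linked (action 1 counts as such) and the run of linked actions that follows it.

The *signature* of $u$ consists of the sorted order of the actions, the set $\Lambda'$, all $I_j$ and $d_j$, the parent and status of each $k\ge2$, and the pair $(\theta_k,\rho_k)$ for each linked $k$.

From the signature we build $\hat u(x,k)=\hat h_k-\hat w_k(d_k\cdot x)$, one column at a time.

- If $k$ is linked, set $\hat h_k=\hat h_p-\theta_k\hat w_p$ and $\hat w_k=\rho_k\hat w_p$.
- Otherwise, set $\hat w_k=1$ if $d_k\neq0$ and $\hat w_k=0$ if $d_k=0$. Set $\hat h_1=0$. For $k\ge2$, set $\hat h_k=\hat h_p-\hat w_p$ if $k$ is touching, and one less than this if $k$ is separated.

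The *reconstruction* $\tilde u$ is obtained from $\hat u$ by subtracting $1$ from each entry $(i,j)$ with $j\in\Lambda'$ and $i\notin I_j$.

**Lemma 5.1.** *The matrices $\hat u$ and $\bar u$ are equivalent in $\Delta_m\times[n]$, and on each block they differ by a positive affine map. Moreover, $\tilde u$ agrees with $u$.*

### 5.2 The Exceptional Family

When $m=2$, we identify a strategy with the probability $y\in[0,1]$ of one of the rows, and write $u_j(y)$ for the payoff in column $j$.

**Definition 3.** A matrix is *exceptional* if $m=2$ and, for one of the two choices of $y$, there are an action $q$, a point $y^*\in(0,1)$, and a nonempty set $T\subseteq[n]\setminus\{q\}$ such that:

1. $u_q$ is strictly decreasing;
2. $u_j(y^*)=u_q(y^*)$ and $u_j(1)>h_q$ for every $j\in T$;
3. both entries of every column outside $T\cup\{q\}$ exceed $h_q$.

In this case $M=u_q(y^*)$, and $q$ is the unique minimizer of $h_j$. Let $H$ be the least entry of $u$ that exceeds $h_q$. A *tilt* of $u$ replaces $u_q$ by any line through $(y^*,M)$ whose value at $0$ lies in $(M,H)$.

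**Lemma 5.2.** *An exceptional matrix is behaviorally equivalent to each of its tilts.*

### 5.3 Summary and Application

Sections 6 and 7 show how to learn the signature, up to a tilt in the exceptional case. This gives the following results, which are proved in Appendix A.

**Theorem 5.3** (Characterization). *Let $u,u'\in\mathbb R^{m\times n}$. If $u$ is not exceptional, and in particular if $m\ne2$, the following are equivalent:*

1. *$u$ and $u'$ are behaviorally equivalent;*
2. *$u$ and $u'$ agree;*
3. *$u$ and $u'$ have the same signature.*

*If $u$ is exceptional, then $u'$ is behaviorally equivalent to $u$ if and only if it agrees with a tilt of $u$.*

**Theorem 5.4** (Main theorem). *There is a deterministic algorithm which, given only $m$, $n$ and access to $\mathcal A_{\mathrm{SSE}}$, makes $O(mnL)$ queries, runs in time $\mathrm{poly}(m,n,L)$, and outputs a matrix $\tilde u$ such that*
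$$\mathrm{SSE}(\tilde u,F)=\mathrm{SSE}(u,F)\quad\text{for every }F\in\mathbb R^{m\times n}.$$
*Moreover, let $X=\{q\}$ if $u$ is exceptional and $X=\Lambda'$ otherwise. Then $\tilde u$ is equivalent to $u$ in $\Delta_m\times([n]\setminus X)$, and in $\Delta_m\times\Delta(C)$ for every component $C$ of the non-dominance graph on $[n]\setminus X$.*

**Proposition 5.5.** *Suppose a randomized algorithm outputs, for every $L$-bit matrix $u$, a matrix $\tilde u$ with $\mathrm{SSE}(\tilde u)=\mathrm{SSE}(u)$ with probability at least $1/2$. Then it makes at least $(m-1)(n-1)L-1$ queries to $\mathcal A_{\mathrm{SSE}}$ in the worst case.*

Since $X\subseteq\Lambda$, Theorem 5.4 contains the main theorem of Chen et al. Inducing types are obtained by applying Theorem 2.1 to $\tilde u$.

It also covers forms of manipulation that inducibility does not capture. A follower may be restricted to a set of credible types, or may evaluate each type by its worst equilibrium. Any such problem depends on $u$ only through the map $F\mapsto\mathrm{SSE}(u,F)$, so it reduces to its full-information version with no further queries.

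## 6 Learning Depth Vectors

To see how column $k$ decreases from its maximum, we must keep the leader away from that maximum. The following notion is the single-action case of Definition 7 of Chen et al.

**Definition 4** (Cover). A type $\sigma$ is a *cover* of $k$ if $u(x,\ell)<h_k$ for all $x\in\Delta(I_k)$ and $\ell\in\mathrm{BR}_\sigma(x)$.

We always set the rows of $\sigma$ outside $I_k$ to zero, which preserves this property.

**Lemma 6.1** (Margin). *A cover $\sigma$ of $k$ has a margin $\gamma>0$ with the following property. Suppose that $k\in S\subseteq[n]$ and $u(x,j)>h_k-\gamma$ for all $j\in S$. Then $S\ne[n]$, and every maximizer $\ell$ of $\sigma(x,\cdot)$ over $[n]\setminus S$ has $u(x,\ell)\le h_k-\gamma$. If $u$ and $\sigma$ have $O(L)$-bit entries, then $\gamma\ge2^{-\mathrm{poly}(m,n,L)}$.*

**Lemma 6.2** (Insertion). *Let $F$ be a type on a set $S$, and let $W$ exceed the difference of any two of its entries. Let $a\notin S$, $\ell\in S$ and $\varepsilon>0$, and let $c$ be affine. Extend $F$ to a type $F'$ by*
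$$F'(x,a)=F(x,\ell)+(W/\varepsilon)\,c(x).$$

1. *If $a\in\mathrm{BR}_{F'}(x)$, then $c(x)\ge0$.*
2. *If $c(x)\le0$, then $\mathrm{BR}_F(x)\subseteq\mathrm{BR}_{F'}(x)$. If $c(x)=0$ and $\ell\in\mathrm{BR}_F(x)$, then $a\in\mathrm{BR}_{F'}(x)$.*
3. *If $j\in S\cap\mathrm{BR}_{F'}(x)$, then $j\in\mathrm{BR}_F(x)$ and $c(x)<\varepsilon$.*

We call this *inserting $a$ with function $c$ and anchor $\ell$*. Parts 1 and 2 follow by comparing $a$ with $\ell$. Part 3 follows from $(W/\varepsilon)c(x)\le F(x,j)-F(x,\ell)<W$.

**Proposition 6.3.** *Given a cover of $k$ with $O(L)$-bit entries, $d_k$ can be measured with $O(mL)$ queries.*

It remains to find covers. Let $Q=\{j:h_j=h_n\}$. Since $M\le h_n$, the set $\Lambda'$ is either $Q$ or empty. Each $k\notin Q$ is covered by the type in which $n$ is dominant, so we measure these depth vectors first.

**Proposition 6.4.** *Given $d_j$ for all $j\notin Q$, a further $O(nL)$ queries determine $\Lambda'$. If $\Lambda'=\emptyset$, they also give a cover of every $k\in Q$ with $O(L)$-bit entries.*

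Thus $\Lambda'$ and all depth vectors cost $O(mnL)$ queries, and we hold a cover of every action outside $\Lambda'$.

## 7 Linking the Columns

We process $k=2,\dots,n$ in order. By Lemma 5.1, the parent $j=p(k)$ can be read from the first $k-1$ columns of $\hat u$. The value $b_j$ is attained in a known row: a row of depth $1$ if $d_j\ne0$, and any row of $I_j$ otherwise. Observation 4.1 then gives the status of $k$. Suppose that $k$ is linked.

If $w_k=0$, then $\rho_k=0$, and some $r\in I_k$ has $u(r,j)\ge h_k$. For a constant column this holds because $I_k=[m]$. For $k\in\Lambda'$ it holds because a maximin strategy is supported on $I_k$. We take $r\in I_k$ minimizing $d_j(r)$ and measure $\theta_k$ by Observation 4.2.

### 7.1 Comparing Two Levels

Now let $j\ne k$ be any actions with $w_j,w_k>0$. For $\tau,\varepsilon\in(0,1]$, we want to compare
$$v_j=h_j-w_j\tau\qquad\text{and}\qquad v_k=h_k-w_k\varepsilon.$$
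A *level duel* is a duel between a profile $(x,j)$ with $d_j\cdot x=\tau$ and a profile $(x',k)$ with $d_k\cdot x'=\varepsilon$. Its construction depends on the known polytope
$$K=\{x\in\Delta_m:\ d_j\cdot x\le\tau,\ d_k\cdot x\le\varepsilon\}.$$

**Lemma 7.1** (Common tangent). *If $K=\emptyset$ and $m\ge3$, a level duel can be built from $d_j,d_k,\tau,\varepsilon$ in polynomial time.*

**Lemma 7.2.** *Suppose that $K\ne\emptyset$ and that $\sigma$ is a cover of $k$ with margin $\gamma>2\varepsilon(w_j+w_k)$. If $n=2$, then $v_j<v_k$. If $n\ge3$, a level duel can be built from $\sigma,d_j,d_k,\tau,\varepsilon$ in polynomial time.*

**Proposition 7.3.** *Suppose that $w_j,w_k>0$ and $b_j<h_k\le h_j$. If $m\ge3$ or $d_j=d_k$, then the pair $\theta=(h_j-h_k)/w_j$, $\rho=w_k/w_j$ can be measured with $O(L)$ queries.*

### 7.2 Two Leader Actions

The only remaining case is that of two lines with opposite slopes.

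**Proposition 7.4.** *Let $m=2$, and let $k$ be linked, with $w_k>0$ and $d_k\ne d_{p(k)}$.*

1. *If $k<n$, then $(\theta_k,\rho_k)$ can be measured with $O(L)$ queries.*
2. *If $k=n$, then $O(nL)$ queries either determine $(\theta_n,\rho_n)$ or establish that $u$ is exceptional with $q=n$. In the latter case they determine the set of signatures of the tilts of $u$, and a member of this set can be computed in polynomial time.*

## 8 Learning When the Oracle Selects the Equilibrium

A *selection oracle* takes a type $F$ and returns some member of $\mathrm{SSE}(u,F)$. The choice is arbitrary and may depend on earlier queries.

Behavioral equivalence now requires an assumption. An oracle that favors action 1 gives the same answers for the $1\times2$ matrices $(0,0)$ and $(1,0)$. We assume that the entries are distinct. An answer can now carry many bits, and we use this to run many bisections in one game.

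**Theorem 8.1.** *Let $m,n\ge2$, let $L$ be known, and let the entries of $u$ be distinct. Under any selection oracle, a matrix with all the properties in Theorem 5.4 can be computed deterministically in polynomial time with $O((n+m\log n)L)$ queries.*

*Conversely, let $2^L\ge2mn$, and suppose the returned strategy is always a vertex of the region of the returned response. Then $\Omega\big((m+n)L/\log(m+n)\big)$ queries are necessary for such matrices, even for a randomized algorithm with success probability $1/2$.*

## 9 Conclusion

Outside one family of two-row games, optimal commitments reveal precisely the inducible profiles and the leader's ranking of them. In every game, all that they reveal can be learned efficiently, and the worst-case cost is $\Theta(mnL)$ queries to $\mathcal A_{\mathrm{SSE}}$. For selection oracles, our bounds leave a logarithmic gap, and we do not know whether a near-linear number of queries recovers all the available information when payoffs may coincide.

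## A Omitted Proofs in Section 5

### A.1 Proof of Lemma 5.1

Let $a$ be the first action of a block. Since $a$ is not linked,
$$b_j\ge h_a\ge h_k\quad\text{whenever }j<a\le k.\tag{1}$$
Hence the parent of a linked action lies in its own block. Choose an increasing affine map $\psi$ with $\hat u(\cdot,a)=\psi\circ\bar u(\cdot,a)$. By induction along the block, the formulas for linked actions give $\hat u=\psi\circ\bar u$ on the whole block.

Suppose that $a>1$ and that the two matrices are equivalent on the columns before $a$. Their minima over these columns are $b_p$ and $\hat h_p-\hat w_p$, where $p=p(a)$, and are attained at the same profiles. Their maxima over the new block are $h_a$ and $\hat h_a$, and are also attained at the same profiles. We have $h_a\le b_p$ and $\hat h_a\le\hat h_p-\hat w_p$, with equality in both or in neither. So the equivalence extends to the new block.

It remains to prove agreement, for which we use Theorem 2.1. If $\Lambda'=\emptyset$, then $u=\bar u$ and $\tilde u=\hat u$. The condition $u(s)\ge M$ says that every $x$ has a response $j$ with $u(x,j)\le u(s)$. It depends only on the order of the profiles, so the inducible sets coincide.

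If $\Lambda'\ne\emptyset$, the columns of $\hat u$ in $\Lambda'$ equal a common constant $\hat M$, and the maximin value of $\tilde u$ is at most $\hat M$. A maximin strategy $x^*$ of $u$ is supported on $I_j$ for every $j\in\Lambda'$. Thus $\tilde u(x^*,k)=\hat u(x^*,k)\ge\hat M$ for all $k$, and the maximin value of $\tilde u$ equals $\hat M$. A profile $(x,j)$ with $j\in\Lambda'$ and $x\notin\Delta(I_j)$ is therefore inducible for neither matrix. On all other profiles, $u=\bar u$ and $\tilde u=\hat u$, and the level $M$ corresponds to $\hat M$. So the matrices agree. ∎

### A.2 Proof of Lemma 5.2

Fix a type. Let $V$ be the best feasible payoff with response $q$, and $V'$ the best with any other response, where a maximum over the empty set is $-\infty$. Tilting changes neither set of maximizers. It suffices to show that it preserves the comparison of $V$ with $V'$.

If an action of $T$ is a best response at $y=1$, or an action outside $T\cup\{q\}$ is a best response anywhere, then $V'\ge H>V$ for every tilt.

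Otherwise, $q$ is the unique best response at $1$, and its region is an interval $[y_0,1]$. By linearity, it is the unique best response on $(y_0,1]$. All other nonempty regions lie in $[0,y_0]$ and belong to actions of $T$. If $y_0>0$, one of them contains $y_0$, because regions are closed. The lines of $T$ increase through $(y^*,M)$, and the line of $q$ decreases through that point. So $V-V'$ has the sign of $y^*-y_0$ for every tilt. ∎

### A.3 Proof of Theorem 5.3

Matrices with the same signature have the same reconstruction, so they agree by Lemma 5.1. Matrices that agree are behaviorally equivalent by Observation 3.1. Together with Lemma 5.2, this also gives the "if" direction in the exceptional case.

Now let $u$ and $u'$ be behaviorally equivalent real matrices. Follow the procedure of Sections 4, 6 and 7 for $u$, but replace every search by a confirmation of the true value, with small enough auxiliary parameters. Bit-size bounds play no role in confirmations.

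We show by induction that each item obtained is the same for $u'$. Every item is of one of three kinds.

- It comes from Observation 4.1, whose conclusions are valid for every real matrix.
- It is computed from earlier items.
- It is confirmed by ties. These ties also occur for $u'$, and together with the earlier items they force the same value for $u'$.

If the procedure determines the signature, then $u$ and $u'$ have the same signature. This always happens when $u$ is not exceptional. Otherwise, by Proposition 7.4, both matrices are exceptional and their tilts have the same set of signatures. An exceptional matrix is a tilt of itself, so $u'$ has the signature of a tilt of $u$, and hence agrees with it. ∎

### A.4 Proof of Theorem 5.4

Suppose first that $L$ is known. The procedure of Sections 4, 6 and 7 takes polynomial time and $O(mnL)$ queries. It finds the signature of $u$, or that of a tilt of $u$. We output the reconstruction. Its entries are sums of $O(n)$ products of $O(n)$ numbers from the signature, so they have polynomial size. Behavioral equivalence follows from Lemmas 5.1 and 5.2 and Observation 3.1.

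Outside $X$, tilting and flattening leave $u$ unchanged, and $\tilde u=\hat u$. Lemma 5.1 therefore gives equivalence in $\Delta_m\times([n]\setminus X)$. By (1), each component $C$ lies in one block. There $\tilde u$ is a positive affine image of $u$, which gives equivalence in $\Delta_m\times\Delta(C)$.

If $L$ is unknown, find the sets $I_j$ and sort the actions once. Run the rest of the procedure with guesses $L'=1,2,4,\dots$. Abandon a run whenever a search produces no fraction of the permitted size and range, or the fraction is not confirmed.

A tie implies equality of payoffs whatever parameters were used. So every accepted value is correct, even when $L'<L$, and any completed run is correct. Accepted values have $O(L')$ bits, so each run takes $O(mnL')$ queries and $\mathrm{poly}(m,n,L')$ time. A run with $L'\ge L$ is always completed. Summing over the guesses gives the stated bounds. ∎

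### A.5 Proof of Proposition 5.5

Consider matrices with a fixed first row and a fixed first column, where $u(1,1)=0$, $u(1,j)>0$ for $j\ge2$, and all entries outside row 1 are negative. Row 1 and column 1 show that $M=0$.

Let $i,j\ge2$. By Theorem 2.1, the profile with response $j$, weight $t$ on row $i$ and weight $1-t$ on row 1 is inducible exactly when
$$t\le\frac{u(1,j)}{u(1,j)-u(i,j)}.$$
So different matrices of this form have different inducible sets.

Take $u(1,j)=1$ and $u(i,1)=-1$ for $i,j\ge2$, and let the remaining entries range over $\{-1,\dots,-2^L\}$. This gives $2^{(m-1)(n-1)L}$ matrices. With its random bits fixed, an algorithm that makes at most $R$ queries has at most $2^R$ possible outputs. Each is correct for at most one of these matrices. Averaging over a uniformly random matrix gives $2^R\ge\frac12\cdot2^{(m-1)(n-1)L}$. ∎

## B Omitted Proofs in Section 6

### B.1 Proof of Lemma 6.1

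Define
$$v^*=\max\big\{\min\{u(x,k),u(x,\ell)\}:\ x\in\Delta_m,\ \ell\in\mathrm{BR}_\sigma(x)\big\}.$$
This maximum is attained, being the optimum of one of $n$ linear programs. If $u(x,k)=h_k$, then $x\in\Delta(I_k)$, and so $u(x,\ell)<h_k$. Hence $\gamma:=h_k-v^*$ is positive. The optimum of a rational linear program has size polynomial in that of the program [Schrijver, 1986, Chapter 10], which gives the bound on $\gamma$.

Let $x$ and $S$ be as in the statement. Since $u(x,k)>v^*$, every $\ell\in\mathrm{BR}_\sigma(x)$ has $u(x,\ell)\le v^*$, and therefore lies outside $S$. So $S\ne[n]$, and the maximizers over $[n]\setminus S$ are exactly the members of $\mathrm{BR}_\sigma(x)$. ∎

### B.2 Proof of Proposition 6.3

Let $D_i=h_k-u(i,k)$, so that $d_k$ is proportional to $D$. If at most one row lies outside $I_k$, then $d_k$ is already known. Otherwise, fix $i_0\notin I_k$. It suffices to measure $\xi=D_{i_1}/D_{i_0}$ for each other row $i_1\notin I_k$.

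For a trial value $\tau>0$, define $g\in\mathbb R^m$ by $g_i=0$ on $I_k$, $g_{i_0}=1$, $g_{i_1}=\tau$, and $g_i=\kappa$ elsewhere. Let $\beta$ and $\beta'$ be the minimum and maximum of $D_i/g_i$ over $i\notin I_k$. Choose positive $\kappa$ and $\varepsilon$ with
$$\kappa<\min_{i\notin I_k}D_i/D_{i_0},\qquad\varepsilon<\min\{1,\tau\},\qquad2\varepsilon\beta'<\gamma.$$
When $L$ is known and $\tau\in[1/N,N]$, we can take $\kappa=1/(2N)$ and $\varepsilon=2^{-\mathrm{poly}(m,n,L)}$. By the choice of $\kappa$, only $i_0$ and $i_1$ can attain $\beta$.

Fix $r\in I_k$. For $t\in\{0,1\}$, let $x^t$ put weight $\varepsilon/g_{i_t}$ on $i_t$ and the rest on $r$. Restrict the cover $\sigma$ to $[n]\setminus\{k\}$, and let $\ell$ be a best response to $r$. Since $\sigma$ vanishes outside the rows $I_k$, the action $\ell$ is also a best response to $x^0$ and $x^1$. Insert $k$ with function $g\cdot x-\varepsilon$ and anchor $\ell$. Lemma 6.2 gives three facts.

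- Each $(x^t,k)$ is feasible and pays $h_k-\varepsilon D_{i_t}/g_{i_t}$.
- Every feasible $(x,k)$ has $g\cdot x\ge\varepsilon$, and so pays $h_k-D\cdot x\le h_k-\beta\,(g\cdot x)\le h_k-\varepsilon\beta$.
- Every feasible $(x,j)$ with $j\ne k$ has $g\cdot x<2\varepsilon$, and so $u(x,k)>h_k-\gamma$. By Lemma 6.1 with $S=\{k\}$, it pays at most $h_k-\gamma<h_k-\varepsilon\beta$.

Thus $(x^0,k)$ is an SSE exactly when $\tau\le\xi$, and $(x^1,k)$ is an SSE exactly when $\tau\ge\xi$. This permits bisection, and a tie confirms that $\tau=\xi$. ∎

For use in Appendix D, note that every SSE $(x,k)$ of this game is supported on $I_k$ and the rows attaining $\beta$. Hence $x_{i_0}>0$ implies $\tau\le\xi$, while $x_{i_0}=0$ implies $x_{i_1}>0$ and $\tau\ge\xi$.

### B.3 Proof of Proposition 6.4

Let $U=\bigcup_{k\in Q}I_k$. We construct a type $\sigma$ such that
$$\sigma(x,j)>0\iff u(x,j)<h_n\qquad\text{for all }x\in\Delta(U),\ j\in[n].\tag{2}$$
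For $j\in Q$, take $\sigma(x,j)=\sum_{i\notin I_j}x_i$. For $j\notin Q$, choose $r\in U$ minimizing $d_j(r)$, and choose $k\in Q$ with $r\in I_k$. Observation 4.1 tells us which of the following cases holds.

- If $u(r,j)<h_n$, take $\sigma(\cdot,j)=1$.
- If $b_j\ge h_n$, take $\sigma(\cdot,j)=0$.
- If $b_j<h_n\le u(r,j)$, measure $\tau_j=(h_j-h_n)/w_j$ by Observation 4.2, and take $\sigma(x,j)=d_j\cdot x-\tau_j$.

This establishes (2) with $O(nL)$ queries.

Now $M=h_n$ if and only if some $x$ has $u(x,j)\ge h_n$ for all $j$. Any such $x$ lies in $\Delta(U)$. By (2), one linear program decides whether it exists. If it does, then $\Lambda'=Q$. If not, then $\Lambda'=\emptyset$ and $\max_j\sigma(x,j)>0$ on $\Delta(U)$. In that case (2) shows that $\sigma$ covers every $k\in Q$. ∎

## C Omitted Proofs in Section 7

### C.1 Proof of Lemma 7.1

Define vectors $f,f'$ by $f_i=\tau-d_j(i)$ and $f'_i=\varepsilon-d_k(i)$. Each has a positive coordinate, and no $x\in\Delta_m$ has both $f\cdot x\ge0$ and $f'\cdot x\ge0$.

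It suffices to find a type on $\{j,k\}$ such that the maximum of $f\cdot x$ over the region of $j$, and the maximum of $f'\cdot x$ over the region of $k$, are both zero. This goal is symmetric in the two actions.

Choose rows $r_0,r'$ with $f_{r_0}>0$ and $f'_{r'}>0$. They are distinct, and $f_{r'}<0$. Since $m\ge3$, there is a third row $i$. It has $f_i<0$ or $f'_i<0$, and by symmetry we assume that $f_i<0$. Let
$$\alpha=\min\{-f'_t/f_t:\ f_t>0\}>0,$$
and let row $r$ attain this minimum. The rows $r,r',i$ are distinct.

We claim that $\alpha f+f'\le0$ in every coordinate. Where $f_t>0$, this follows from the definition of $\alpha$. Suppose that $f_t\le0$ and $\alpha f_t+f'_t>0$. The edge from $r$ to $t$ contains a point $x$ with $f\cdot x=0$ and $x_t>0$. Since $\alpha f_r+f'_r=0$, we get $f'\cdot x=(\alpha f+f')\cdot x>0$. This contradicts $K=\emptyset$.

Let $g$ equal $\alpha f$, except that $g_{r'}=-f'_{r'}$. Then $\alpha f\le g\le-f'$. Take $F(x,j)=0$ and $F(x,k)=g\cdot x$. On the region of $j$ we have $g\cdot x\le0$, so $f\cdot x\le0$. On the region of $k$ we have $g\cdot x\ge0$, so $f'\cdot x\le0$.

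Both bounds are attained. On the edge from $r$ to $i$ we have $g=\alpha f$, and $f$ changes sign. On the edge from $r$ to $r'$ we have $g=-f'$, and $f'$ changes sign. The two zeros lie on the hyperplane $g\cdot x=0$, where both actions are best responses. ∎

### C.2 Proof of Lemma 7.2

Suppose that $n=2$ and $v_j\ge v_k$. At a point of $K$, both actions pay at least $v_k>h_k-\gamma$, which contradicts Lemma 6.1.

Let $n\ge3$, and put $c_j(x)=d_j\cdot x-\tau$ and $c_k(x)=d_k\cdot x-\varepsilon$. The function $\max\{c_j,c_k\}$ is nonpositive on $K$ and nonnegative at a row where $d_j=1$. On a segment joining the two, we find a point $z$ where it vanishes. Name the actions $\{a,a'\}=\{j,k\}$ so that $c_a(z)=0$ and $c_{a'}(z)\le0$. Choose any $z'\in\Delta_m$ with $c_{a'}(z')=0$.

Start from $\sigma$ restricted to $[n]\setminus\{j,k\}$. Insert $a$ with function $c_a$, anchored at a best response to $z$. Then insert $a'$ with function $c_{a'}$, anchored at a best response to $z'$ in the enlarged type.

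By part 2 of Lemma 6.2, both $(z,a)$ and $(z',a')$ are feasible in the final type. By parts 1 and 3, the region of $j$ lies in $\{c_j\ge0\}$ and that of $k$ lies in $\{c_k\ge0\}$. So the best payoffs with responses $j$ and $k$ are exactly $v_j$ and $v_k$.

Now suppose that $v_j\ge v_k$, and let $(x,\ell)$ be feasible with $\ell\notin\{j,k\}$. By part 3, $\ell$ is a best response in the restricted cover, and $c_j(x),c_k(x)<\varepsilon$. Therefore
$$u(x,k)>h_k-2\varepsilon w_k,\qquad u(x,j)>v_j-\varepsilon w_j\ge h_k-\varepsilon(w_j+w_k).$$
Both exceed $h_k-\gamma$. Lemma 6.1 with $S=\{j,k\}$ gives $u(x,\ell)\le h_k-\gamma<v_k$, as a duel requires. ∎

### C.3 Proof of Proposition 7.3

If $d_j=d_k$, then $K$ contains the rows in $I_k$ and is nonempty. So under either hypothesis, Lemmas 7.1 and 7.2 let us compare $v_j$ with $v_k$ once $2\varepsilon(w_j+w_k)<\gamma$. Since
$$v_j-v_k=w_j(\theta+\varepsilon\rho-\tau),$$
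this compares $\tau$ with $\theta+\varepsilon\rho$.

We have $0\le\theta\le1-1/N$ and $0<\rho\le N$. Take $\varepsilon=2^{-\mathrm{poly}(m,n,L)}$ small enough for the margin condition and at most $1/(8N^3)$. Bisection on $\tau$ locates $\theta+\varepsilon\rho$ within $1/(8N^2)$. This locates $\theta$ within $1/(4N^2)$, and we recover it exactly. We then find $\rho$ by bisection on $t\in[0,N]$, using $\tau=\theta+\varepsilon t$. All trial values of $\tau$ lie in $(0,1)$.

To confirm a proposal $(\theta',\rho')$, use the parameters $(\theta'+\varepsilon\rho',\varepsilon)$ and $(\theta'+\varepsilon\rho'/2,\varepsilon/2)$ in place of $(\tau,\varepsilon)$. If the proposal is correct and $\varepsilon$ is small, then $v_j=v_k$ in both cases, so the lemmas supply level duels and both are ties. Conversely, two ties give
$$\theta+\varepsilon\rho=\theta'+\varepsilon\rho',\qquad\theta+\varepsilon\rho/2=\theta'+\varepsilon\rho'/2,$$
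and hence $(\theta',\rho')=(\theta,\rho)$. ∎

### C.4 Proof of Proposition 7.4

Let $j=p(k)$ and use the coordinate $y=d_k\cdot x$. Then $u_k(y)=h_k-w_ky$ and $u_j(y)=b_j+w_jy$. Since $u_j(0)<u_k(0)$ and $u_j(1)>u_k(1)$, the lines cross at
$$y_j=\frac{h_k-b_j}{w_j+w_k}\in(0,1).$$
The type $F(y,j)=0$, $F(y,k)=y-\tau$ is a duel between $(\tau,j)$ and $(\tau,k)$. It lets us measure $y_j$, which gives the relation
$$\theta_k+\rho_ky_j=1-y_j.\tag{3}$$

**The case $k<n$.** Take $F(y,j)=0$, $F(y,k)=-y$ and $F(y,n)=y-\tau$. The three regions are $[0,\tau]$, $\{0\}$ and $[\tau,1]$. Since $h_n\le h_k$, this is a duel between $(\tau,j)$ and $(0,k)$. It measures $(h_k-b_j)/w_j=1-\theta_k$, and (3) gives $\rho_k$.

**The case $k=n$.** Here $\Lambda'=\emptyset$, because $w_n>0$. We already know the first $n-1$ columns of $\hat u$, and they are equivalent to those of $u$. Compare $h_n$ with every entry in these columns, and let $T=\{\ell<n:b_\ell<h_n\}$.

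The set $T$ contains $j$, and by (1) it lies in the last block. Let $\psi$ be the affine map from $u$ to $\hat u$ on that block. To obtain $(\theta_n,\rho_n)$, it suffices to find the line $\psi\circ u_n$. We know its value $\hat u_j(y_j)$ at $y_j$. Take the first of the following cases that applies.

1. *$h_n$ equals an entry $u(i,\ell)$ with $\ell<n$.* Some $y$ has $u_j(y)=h_n=u(i,\ell)$. By equivalence, $\psi(h_n)=\hat u_j(y)=\hat u(i,\ell)$. This gives the value of the line at $0$.
2. *Some $\ell\in T$ has $d_\ell=d_n$.* Proposition 7.3, applied to $\ell$ and $n$, gives the line.
3. *Every line of $T$ is increasing.* Measure the point $y_\ell$ at which each crosses $u_n$, as above. If two of these points differ, they determine the line.

In the remaining situation, all lines of $T$ cross $u_n$ at one point $y^*$. As case 1 does not apply, $u_\ell(1)>h_n$ for $\ell\in T$, and $b_\ell>h_n$ for every other $\ell<n$. So $u$ is exceptional with $q=n$.

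The comparisons and the known columns of $\hat u$ locate the entry $H$. They also determine the point $y_H\in(y^*,1]$ with $u_j(y_H)=H$. The tilts correspond to the numbers $t\in(y^*,y_H)$, where the new maximum of column $n$ is $u_j(t)$. By (3), the signature of this tilt is that of $u$, except that
$$\theta_n=1-t,\qquad\rho_n=(t-y^*)/y^*.$$
This describes the set of signatures, and $t=(y^*+y_H)/2$ gives a member. ∎

## D Omitted Proofs in Section 8

### D.1 Proof of Theorem 8.1

**Upper bound.** Since $L$ is known, we omit confirmations. In a duel between $s=(x,j)$ and $s'$, an answer with response $j$ implies $u(s)\ge u(s')$, and any other answer implies $u(s)\le u(s')$. This is enough for bisection. It also settles the comparisons of Observation 4.1, because the entries are distinct. Each $I_j$ is a single row, found with one query.

Thus everything except the depth vectors costs $O(nL)$ queries. If $n\notin\Lambda'$, the remark after Appendix B.2 gives $d_n$ with $O(mL)$ queries.

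Now let $k<n$ and $D_i=h_k-u(i,k)$. List the rows outside $I_k$. It suffices to find the ratio $D_{i'}/D_i$ for each pair $(i,i')$ of consecutive rows in the list. These pairs split into two families of disjoint pairs. Split each family into batches of at most $n-k$ pairs.

For a batch with pairs $(i_t,i'_t)$ and trial values $\tau_t\in[1/N,N]$, where $t=1,2,\dots$, use the type
$$F(x,k)=0,\qquad F(x,k+t)=\varepsilon-x_{i_t}-\tau_tx_{i'_t}.$$
The region of $k$ is defined by the inequalities $x_{i_t}+\tau_tx_{i'_t}\ge\varepsilon$. As the pairs are disjoint, every $x$ in this region satisfies
$$u(x,k)\le h_k-\varepsilon\sum_t\min\{D_{i_t},\,D_{i'_t}/\tau_t\}.\tag{4}$$
Take $\varepsilon=1/(mN)$. Equality in (4) is attained by meeting each inequality with the cheaper row of its pair and putting the remaining weight on $I_k$. The resulting payoff exceeds $h_{k+1}$, because
$$\varepsilon m2^{L+1}<2^{-2L}\le h_k-h_{k+1}.$$

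Hence every SSE has response $k$ and attains equality in (4). If it has $x_{i_t}>0$, then $\tau_t\le D_{i'_t}/D_{i_t}$. Otherwise $x_{i'_t}>0$, and $\tau_t\ge D_{i'_t}/D_{i_t}$. One query therefore advances all the bisections in the batch.

Column $k$ costs $O\big((1+m/(n-k))L\big)$ queries. Summing over $k$ gives $O((n+m\log n)L)$.

**Lower bound.** Use the matrices of Appendix A.5 with $u(1,j)=j-1$ and $u(i,1)=1-i$. Choose the remaining entries from $\{-1,\dots,-2^L\}$ so that all entries are distinct. Each has at least $2^L-mn\ge2^{L-1}$ choices. This gives at least $2^{(m-1)(n-1)(L-1)}$ matrices with different inducible sets.

A region is defined by $m+n-1$ inequalities in an affine space of dimension $m-1$. So a query has at most
$$B=n\binom{m+n-1}{m-1}\le(m+n)^{\min\{m,n\}+1}$$
possible answers. As in Appendix A.5, success with $R$ queries requires $B^R\ge\frac12\cdot2^{(m-1)(n-1)(L-1)}$. Since $L\ge3$, this gives $R=\Omega\big((m+n)L/\log(m+n)\big)$. ∎
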